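# A Sharp Mixing Time for Gibbs Sampling from Continuous Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading term of the mixing time of the Gibbs sampler for continuous $k$-determinantal point processes ($k$-DPPs). For every symmetric positive semi-definite kernel, discrete or continuous, and every starting state of positive determinant, the non-lazy chain is $\epsilon$-close to stationarity after $k\log(k/\epsilon)+O(k\log\log(4k/\epsilon))$ steps. In the continuous case the leading term is exact as $k\to\infty$, for every kernel and every fixed start, uniformly in $\epsilon\le 1/2$, and the chain always has cutoff at $k\log k$. Previously only the order of the worst-start mixing time was known. We also show that the sampler is optimal up to a constant factor among black-box algorithms. For large $k$ and $\epsilon\le1/2$, any algorithm that uses kernel evaluations and conditional sampling oracles needs $\Omega(k\log(k/\epsilon))$ oracle calls in the worst case.

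## 1. Introduction

Determinantal point processes are random sets whose points repel one another. They originate in the study of fermions (Macchi, 1975) and serve as a model of diversity in machine learning (Kulesza & Taskar, 2012). When the domain is a continuum, the eigenfunctions required by spectral sampling algorithms are seldom available, and Gibbs sampling is a natural alternative (Affandi et al., 2013).

Formally, let $L$ be a symmetric positive semi-definite (PSD) kernel on a domain $\Omega$. For a finite $S\subset\Omega$, write $\det(S)$ for the determinant of $(L(x,y))_{x,y\in S}$. The $k$-DPP of $L$ is the distribution $\pi$ on $k$-element sets with density proportional to $\det(S)$. We abbreviate $S\cup\{y\}$ to $S+y$.

Rezaei & Oveis Gharan (2019) gave the first polynomial guarantee for Gibbs sampling on continuous domains. They proved that the lazy chain started from $\mu_0$ mixes in $O(k^4)\log(\mathrm{var}_\pi(f_{\mu_0}/f_\pi)/\epsilon)$ steps, and they derived a sampler that makes $O(k^5\log(k/\epsilon))$ oracle calls. Anari et al. (2021a) later obtained $O(k\log(k/\epsilon))$ steps from any start. In this work we find the leading constant, and we show that no black-box algorithm improves on the order.

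### 1.1. Results

A *state* is a $k$-set $X$ with $\det(X)>0$. One step of the Gibbs sampler deletes a uniformly random point of the state, leaving a set $S$, and then adds a point $y$ with density proportional to $\det(S+y)$. We use no holding steps. Let $\mu_n$ be the law of the chain after $n$ steps from $X_0$, and put
$$\tau_{X_0}(\epsilon)=\min\{n: d_{TV}(\mu_n,\pi)\le\epsilon\}.$$
Throughout, $k\ge2$ and logarithms are natural. The standing assumptions on $L$ are listed in Section 2.1.

**Theorem 1.1.** *Let $\pi$ be a discrete or continuous $k$-DPP and let $X_0$ be any state. For $n\ge 0$, set $t=n/k$ and $p=k(1-1/k)^n$. Then*
$$\frac{p}{1+p}-\pi(X\cap X_0\neq\emptyset)\;\le\; d_{TV}(\mu_n,\pi)\;\le\;2500\,(1+t)^{5/2}\log(2k)\cdot ke^{-t}.$$

The number $p\le ke^{-t}$ is the expected number of initial points that have never been deleted. By convexity, the upper bound also holds for every starting distribution on states. In the continuous case the subtracted term is zero, which gives the following.

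**Corollary 1.2.** *For every continuous $k$-DPP, every state $X_0$ and every $\epsilon\in(0,1)$,*
$$(k-1)\log\frac{k(1-\epsilon)}{\epsilon}\;\le\;\tau_{X_0}(\epsilon)\;\le\;k\log\frac k\epsilon+O\Big(k\log\log\frac{4k}\epsilon\Big),$$
*with an absolute implied constant. The upper bound also holds for discrete $k$-DPPs.*

Thus, on a continuous domain, $\tau_{X_0}(\epsilon)=(1+o(1))\,k\log(k/\epsilon)$ as $k\to\infty$. This is uniform in the kernel, in the start, and in $\epsilon$ bounded away from $1$. In particular, every sequence of continuous $k$-DPPs with $k\to\infty$ has cutoff at $k\log k$.

**Applications for Discrete $k$-DPPs.** The upper bound depends neither on the size of the domain nor on $\pi(X_0)$. Cutoff at $k\log k$ holds whenever $\pi(X\cap X_0\ne\emptyset)\to0$. The upper bound extends to all homogeneous strongly Rayleigh distributions (Remark 4.4).

**Applications for Continuous $k$-DPPs.** We use the oracles of Rezaei & Oveis Gharan (2019).

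**Definition 1.1.** A $\mathrm{CD}_L(i)$ oracle takes a set $S$ with $|S|=i$ and returns a point $y$ with density proportional to $\det(S+y)$. If $\det(S)=0$, it returns an error symbol. A *black-box algorithm* accesses $L$ only through these oracles, for $0\le i\le k-1$, and through evaluations of $L$ at points of its choice. The number of evaluations may be bounded by any finite function of $k$ and $\epsilon$. Computation is free.

Calling $\mathrm{CD}_L(0),\dots,\mathrm{CD}_L(k-1)$ in turn produces a state, and each Gibbs step is one further call. So $(1+o(1))\,k\log(k/\epsilon)$ calls suffice for an $\epsilon$-approximate sample. Our second theorem shows that this order cannot be improved.

**Theorem 1.3.** *Let $k\ge13000$ and $0<\epsilon\le1/2$. Suppose a black-box algorithm always makes at most $q$ oracle calls and outputs an $\epsilon$-approximate sample of the $k$-DPP, for every continuous PSD kernel on $[0,1]$ of rank $4k$. Then*
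$$q\ge \frac{k}{6000}\Big(\log\frac k\epsilon-31\Big).$$

The worst-case oracle complexity of sampling continuous $k$-DPPs is therefore $\Theta(k\log(k/\epsilon))$ for large $k$ and $\epsilon\le1/2$.

### 1.2. Comparison with Previous Work

Anari et al. (2016) proved rapid mixing of an exchange chain for discrete $k$-DPPs. Anari et al. (2019) obtained the spectral gap $1/k$ for the Gibbs sampler of any distribution with a log-concave generating polynomial. Cryan et al. (2021) proved the corresponding entropy contraction, which is our main external tool. Hermon & Salez (2023) proved a related inequality for strongly Rayleigh measures.

Two bounds are closest to ours.

1. Anari et al. (2021a) treat arbitrary starts and note that their result extends to continuous domains. They wait until all initial points have been replaced, show that the relative entropy is then $O(k^2)$, and only afterwards apply entropy contraction. Their proof gives $3k\log(k/\epsilon)+O(k)$ steps.
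2. The sequential start of Deshpande & Vempala (2006) has density at most $k!$ with respect to $\pi$. With entropy contraction and Pinsker's inequality, this gives $k\log k+k\log\log k+2k\log(1/\epsilon)+O(k)$ steps from that particular random start.

We take from Anari et al. (2021a) the idea of tracking the initial points that remain. We show that the other points equilibrate *while* the initial ones disappear, so the two phases of their argument overlap. This gives the constant $1$ in front of $k\log k$. The constant $1$ in front of $k\log(1/\epsilon)$ needs a replacement for Pinsker's inequality. Ours is a truncation argument in the spirit of real interpolation and of filling schemes for Markov chains.

The lower bound in Theorem 1.1 is the standard coupon collector argument, which Anari et al. (2021a) also point out. It concerns one chain, whereas Theorem 1.3 covers all black-box algorithms. The proof of Theorem 1.3 adapts the Poissonization and moment matching method of property estimation (Valiant & Valiant, 2011; Wu & Yang, 2016). Universality of cutoff for a different $k$-particle system, the exclusion process, was recently studied by Hermon et al. (2026).

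## 2. Background

### 2.1. Discrete and Continuous $k$-DPPs

In the discrete case, $\Omega$ is finite and carries counting measure. In the continuous case, $\Omega$ is a closed subset of Euclidean space with Lebesgue measure, and $L$ is continuous. We assume that $\int L(x,x)\,dx<\infty$ and that the integral operator of $L$ has rank at least $k$, so that $\pi$ is defined. Integrals over $r$-sets use $dS=dx_1\cdots dx_r/r!$.

Write $L(x,y)=\langle v_x,v_y\rangle$ in a separable Hilbert space. Let $\Sigma=\int v_xv_x^{\top}dx$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and an orthonormal eigenbasis $(u_m)$. Let $\Pi_S$ be the projection onto the orthogonal complement of $\{v_x:x\in S\}$. Then
$$\det(S+x)=\det(S)\|\Pi_Sv_x\|^2,\qquad Z(S):=\int\|\Pi_Sv_x\|^2dx=\operatorname{tr}(\Pi_S\Sigma)\ge\sum_{j>|S|}\lambda_j. \tag{1}$$
The inequality is Ky Fan's.

Let $e_r$ be the elementary symmetric polynomial of degree $r$, and let $\lambda_{-m}$ be the spectrum with $\lambda_m$ omitted. Then
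$$\int_{|S|=r}\det(S)\,dS=e_r(\lambda),\qquad \int_{|S|=r-1}\det(S+x)\,dS=\sum_m\langle v_x,u_m\rangle^2e_{r-1}(\lambda_{-m}). \tag{2}$$
Indeed, by Cauchy–Binet, $\det(S)$ is the sum of the squared maximal minors of $(\langle v_y,u_m\rangle)_{y\in S,\,m}$. The functions $y\mapsto\langle v_y,u_m\rangle$ are orthogonal with squared norms $\lambda_m$. Hence the minors are orthogonal, and the minor with index set $J$ has squared norm $\prod_{m\in J}\lambda_m$. This gives the first identity. Expanding each minor of $S+x$ along the row of $x$ gives the second.

For a subset $U$ of a state, $\pi^U$ denotes the distribution on $(k-|U|)$-sets $S$ with density proportional to $\det(U\cup S)$. It is the $(k-|U|)$-DPP of the vectors $\Pi_Uv_x$, whose operator has rank at least $k-|U|$. If $|U|=k$, it is the point mass at the empty set.

### 2.2. Markov Chains and Entropy

Let $\pi$ be an $r$-DPP. For a law $\nu$ on $r$-sets, let $\nu^\downarrow$ be the law obtained by deleting a uniform point. Draw $X\sim\pi$, delete a uniform point to get $S$, and define
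$$Af(S)=\mathbb E[f(X)\mid S],\qquad A^*g(X)=\mathbb E[g(S)\mid X].$$
The Gibbs sampler acts on densities with respect to $\pi$ by $P=A^*A$. We write $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$.

**Theorem 2.1** (Cryan et al., 2021; see also Anari et al., 2021b, Theorem 5). *Let $\pi$ be a distribution on the $r$-subsets of a finite set, with log-concave generating polynomial. Then for every $\nu$,*
$$\mathrm{KL}(\nu^\downarrow\|\pi^\downarrow)\le(1-1/r)\,\mathrm{KL}(\nu\|\pi). \tag{3}$$

Discrete $r$-DPPs are strongly Rayleigh (Borcea et al., 2009; Anari et al., 2016). They therefore satisfy this hypothesis, and their elements are pairwise negatively correlated. The passage to continuous domains is routine, and we include it for completeness.

**Lemma 2.2.** *Inequality (3) holds for every discrete or continuous $r$-DPP. Moreover, on mean-zero functions in $L^2$, both $A$ and $A^*$ have squared norm at most $1-1/r$.*

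*Proof.* The case $r=1$ is trivial, so let $\eta=1-1/r>0$. By the variational formula for relative entropy, (3) holds for all $\nu$ if and only if
$$\eta\log\mathbb E_\pi\exp(A^*g/\eta)\le\log\mathbb E_\pi A^*(e^g)\quad\text{for all bounded measurable } g. \tag{4}$$
Here $A^*$ just averages over the $r$ possible deletions.

Draw $y_1,\dots,y_N$ independently with density proportional to $L(y,y)$. Consider the discrete $r$-DPP of the unit vectors $v_{y_i}/\|v_{y_i}\|$, which satisfies (4). Its expectation of a bounded function is a ratio of two U-statistics with bounded kernels. By the law of large numbers for U-statistics, this ratio converges almost surely to the expectation under $\pi$. So $\pi$ satisfies (4).

For the last claim, apply (3) to the density $1+sh$, with $h$ bounded and of mean zero, and let $s\to0$. An operator and its adjoint have the same norm. ∎

## 3. Gibbs Sampling from an Arbitrary State

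Call a point of $X_0$ *pinned* until the first step at which it is deleted. All other points of the current state are *free*. While the pinned set equals $U$, the free points move according to the Gibbs sampler for $\pi^U$. When a pinned point is deleted, their target distribution changes. The next lemma shows that the change is mild, however degenerate $X_0$ may be.

**Lemma 3.1.** *Let $U\subset X_0$, $x\in X_0\setminus U$ and $r=k-|U|$. As measures on $(r-1)$-sets,*
$$\pi^{U+x}\le2r\,(\pi^U)^\downarrow .$$

*Proof.* Replacing each $v_y$ by $\Pi_Uv_y$, we may assume that $U=\emptyset$ and that $\pi$ is an $r$-DPP. Put
$$\rho=\frac1{e_r(\lambda)}\int_{|S|=r-1}\det(S+x)\,dS,\qquad \zeta=\sum_{j\ge r}\lambda_j>0.$$
Every $r$-set of indices has largest element at least $r$. Hence $e_r(\lambda_{-m})\le\zeta\,e_{r-1}(\lambda_{-m})$, and so
$$e_r(\lambda)=\lambda_me_{r-1}(\lambda_{-m})+e_r(\lambda_{-m})\le(\lambda_m+\zeta)\,e_{r-1}(\lambda_{-m}).$$
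By (2), $\rho\ge\langle v_x,(\Sigma+\zeta I)^{-1}v_x\rangle>0$.

Fix an $(r-1)$-set $S$ and let $w=\Pi_Sv_x$. By (1), $\langle w,\Sigma w\rangle\le Z(S)\|w\|^2$ and $\zeta\le Z(S)$. Cauchy–Schwarz gives
$$\|w\|^4=\langle w,v_x\rangle^2\le\langle w,(\Sigma+\zeta I)w\rangle\,\langle v_x,(\Sigma+\zeta I)^{-1}v_x\rangle\le2Z(S)\|w\|^2\rho .$$
Thus $\|w\|^2\le2Z(S)\rho$. At $S$, the densities of $\pi^{\{x\}}$ and $\pi^\downarrow$ are
$$\frac{\det(S)\|w\|^2}{\rho\,e_r(\lambda)}\qquad\text{and}\qquad\frac{\det(S)Z(S)}{r\,e_r(\lambda)},$$
which proves the lemma. ∎

From now on let $\delta=1/k$. Let $U_j$ be the pinned set after $j$ steps, and let $T=\min\{j:U_j=\emptyset\}$. The sequence $(U_j)$ is itself a Markov chain, with $\mathbb E|U_j|=k(1-\delta)^j$. Let $\nu_j$ be the conditional law of the set of free points at time $j$ given $U_0,\dots,U_j$. Define the random variable
$$H_j=\mathrm{KL}(\nu_j\,\|\,\pi^{U_j}).$$
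Initially there are no free points, so $H_0=0$. This is why the final bound does not depend on $X_0$.

**Lemma 3.2.** *For every $n$,*
$$\mathbb E\big[\mathbf 1_{T\le n}\,(1-\delta)^{-T}(1+H_T)\big]\le2n\,(1+\log 2k).$$

*Proof.* Condition on $U_0,\dots,U_j$, and let $r=k-|U_j|$. The type of the next step is independent of the positions of the free points.

With probability $r/k$, a free point is deleted. Given this event, the deleted point is uniform among the free ones, so the step is a Gibbs step for the $r$-DPP $\pi^{U_j}$. By Lemma 2.2 and data processing, $H_{j+1}\le(1-1/r)H_j$.

Otherwise a pinned point is deleted, and a new point is drawn. The kernel that adds this point maps $(\pi^{U_{j+1}})^\downarrow$ to $\pi^{U_{j+1}}$. By data processing and Lemma 3.1,
$$H_{j+1}\le\mathrm{KL}\big(\nu_j\,\|\,(\pi^{U_{j+1}})^\downarrow\big)\le H_j+\log2k.$$

Averaging the two cases gives
$$\mathbb E[H_{j+1}\mid U_0,\dots,U_j]\le(1-\delta)H_j+\delta|U_j|\log2k .$$
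This also holds for $r=0$, since then $H_j=0$. Consequently
$$(1-\delta)^{-j}H_j-\sum_{i<j}(1-\delta)^{-i-1}\delta|U_i|\log2k$$
is a supermartingale started at $0$. Each term of the sum has mean $(1-\delta)^{-1}\log2k\le2\log2k$. Stopping at $T\wedge n$ gives
$$\mathbb E[\mathbf 1_{T\le n}(1-\delta)^{-T}H_T]\le2n\log2k.$$
Finally, $\mathbb P(T=j)\le\delta\,\mathbb E|U_{j-1}|=(1-\delta)^{j-1}$, so $\mathbb E[\mathbf 1_{T\le n}(1-\delta)^{-T}]\le2n$. ∎

## 4. Gibbs Sampling from a Warm Start

After time $T$, the law of the chain has finite relative entropy. Pinsker's inequality would make the total variation distance decay like $e^{-t/2}$. We show that it decays like $e^{-t}$, up to a polynomial factor.

**Theorem 4.1.** *Let $f$ be a probability density with respect to a $k$-DPP $\pi$, and let $H=\operatorname{Ent}f<\infty$. For $t=n/k$,*
$$\tfrac12\|P^nf-1\|_1\le650\,(1+t)^{3/2}\,e^{-t}\,(1+H).$$

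At each step we remove a part of the density that is small in $L^2$, and leave that part to the spectral gap. The remainder is controlled by its entropy relative to a shrinking level $c>0$. For $u\ge0$, define
$$\psi_c(u)=(c+u)\log(1+u/c)-u,\qquad h_c(u)=(\sqrt{c+u}-\sqrt c)^2,\qquad b_c(u)=\min\{u,\,6\delta\sqrt{cu}\}.$$
The functions $\psi_c$ and $h_c$ are convex and vanish at $0$. We will use
$$\tfrac13\min\{u,u^2/c\}\le\psi_c(u)\le\min\{u^2/(2c),\ u\log(1+u/c)\}. \tag{5}$$
The lower bound follows from $\psi_1(u)\ge u^2/2-u^3/6$ on $[0,1]$, together with convexity and scaling.

### 4.1. One Step of the Chain

**Lemma 4.2.** *Let $R\ge0$ have mean $a$ and finite entropy. Then*
$$\mathbb E\big[\psi_c(PR)+\delta\,h_c(PR)\big]\le(1-\delta)\,\mathbb E\psi_c(R)+\delta a^2/c .$$

*Proof.* On any probability space, $\operatorname{Ent}g\ge\operatorname{Var}\sqrt g$. Indeed, if $\mathbb Eg=1$, then Jensen's inequality gives $\mathbb E[g\log g]\ge-2\log\mathbb E\sqrt g\ge1-(\mathbb E\sqrt g)^2$.

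Apply this conditionally on $X$ to $g=c+AR$, and then use Lemma 2.2:
$$\operatorname{Ent}g-\operatorname{Ent}(A^*g)\ \ge\ \operatorname{Var}\sqrt g-\operatorname{Var}(A^*\sqrt g)\ \ge\ \delta\operatorname{Var}\sqrt g .$$
Since $0\le\sqrt{c+u}-\sqrt c\le u/(2\sqrt c)$ and $h_c$ is convex,
$$\operatorname{Var}\sqrt g\ge\mathbb Eh_c(AR)-\frac{a^2}{4c}\ge\mathbb Eh_c(PR)-\frac{a^2}{4c}.$$
By (3), $\operatorname{Ent}g\le(1-\delta)\operatorname{Ent}(c+R)$. Therefore
$$\operatorname{Ent}(c+PR)+\delta\,\mathbb Eh_c(PR)\le(1-\delta)\operatorname{Ent}(c+R)+\frac{\delta a^2}{4c}.$$
Now substitute $\operatorname{Ent}(c+R)=\mathbb E\psi_c(R)-\psi_c(a)$ and the same identity for $PR$. The lemma follows from $\psi_c(a)\le a^2/(2c)$. ∎

The extra term $\delta h_c$ pays for lowering the level $c$.

**Lemma 4.3.** *Let $c'=e^{-\delta}c$ and $u'=u-b_c(u)$. Then*
$$\psi_{c'}(u')\le\psi_c(u)+\delta h_c(u),\qquad u'\le(1-2\delta)u+6\delta\psi_c(u).$$

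*Proof.* By scaling we may take $c=1$. Recall that $\delta\le1/2$.

We begin with the first inequality. It is trivial if $u'=0$, so assume $b_1(u)=6\delta\sqrt u<u$. For $s\in[c',1]$,
$$-s\,\partial_s\psi_s(u)=u-s\log(1+u/s)\in\big[0,\min\{u,u^2\}\big],$$
because $s\ge1/2$. Hence $0\le\psi_{c'}(u)-\psi_1(u)\le\delta\min\{u,u^2\}$. Since $h_1(u)\ge\max\{0,u-2\sqrt u\}$, it follows that
$$\psi_{c'}(u)\le\psi_1(u)+\delta h_1(u)+\delta\min\{2\sqrt u,u^2\}.$$
On the other hand, convexity and (5) give
$$\psi_{c'}(u)-\psi_{c'}(u')\ge\frac{6\delta}{\sqrt u}\,\psi_{c'}(u)\ge2\delta\min\{\sqrt u,u^{3/2}\}\ge\delta\min\{2\sqrt u,u^2\}.$$
Subtracting proves the first inequality.

For the second, if $u\le1$ then $b_1(u)\ge\min\{1,6\delta\}u\ge2\delta u$. If $u>1$, then $2\delta u\le6\delta\psi_1(u)$ by (5). ∎

*Proof of Theorem 4.1.* Set
$$\kappa=\frac1{800(1+t)},\qquad c_j=\frac{1+H}{\kappa}\,e^{-j\delta}.$$
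Define $R_0=f$, $B_j=b_{c_j}(PR_j)$ and $R_{j+1}=PR_j-B_j\ge0$. Put
$$g_j=\mathbb E\psi_{c_j}(R_j)/c_j,\qquad \alpha_j=\mathbb ER_j/c_j.$$
Since $c_0\ge1$, (5) gives $\mathbb E\psi_{c_0}(f)\le\mathbb E[f\log(1+f)]\le1+H$. So $g_0,\alpha_0\le\kappa$.

Lemmas 4.2 and 4.3, together with Jensen's inequality $\mathbb E\psi_c(PR)\le\mathbb E\psi_c(R)$, yield
$$g_{j+1}\le e^\delta\big((1-\delta)g_j+\delta\alpha_j^2\big)\le g_j+2\delta\alpha_j^2,$$
$$\alpha_{j+1}\le e^\delta\big((1-2\delta)\alpha_j+6\delta g_j\big)\le(1-\delta)\alpha_j+10\,\delta g_j .$$
By induction, for all $j\le n$,
$$\alpha_j\le20\kappa,\qquad g_j\le\kappa+800\,j\delta\kappa^2\le2\kappa .$$
In particular, $\|B_j\|_2\le6\delta c_j\sqrt{\alpha_j}\le6\delta c_j\sqrt{20\kappa}$.

We have $P^nf=R_n+\sum_{j<n}P^{n-1-j}B_j$, and the means of these terms add up to $1$. By Lemma 2.2, $P$ has norm at most $e^{-\delta}$ on mean-zero functions in $L^2$. Centering each term gives
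$$\|P^nf-1\|_1\le2\alpha_nc_n+\sum_{j<n}e^{-(n-1-j)\delta}\|B_j\|_2\le(1+H)e^{-t}\Big(40+10\,t\sqrt{20/\kappa}\Big).$$
The last factor is at most $40+1265\,t\sqrt{1+t}\le1300(1+t)^{3/2}$. ∎

### 4.2. Proof of the Main Theorem

*Proof of Theorem 1.1.* Given $U_0,\dots,U_T$, the state at time $T$ has relative entropy $H_T$ with respect to $\pi$, and the later steps are ordinary Gibbs steps. On the event $T\le n$, apply Theorem 4.1 to the remaining $n-T$ steps. By convexity of total variation,
$$d_{TV}(\mu_n,\pi)\le\mathbb P(T>n)+650(1+t)^{3/2}e^{-t}\,\mathbb E\big[\mathbf 1_{T\le n}\,e^{\delta T}(1+H_T)\big].$$
Now use $\mathbb P(T>n)\le ke^{-t}$, $e^\delta\le(1-\delta)^{-1}$ and Lemma 3.2:
$$d_{TV}(\mu_n,\pi)\le ke^{-t}\Big(1+1300\,t\,(1+t)^{3/2}(1+\log2k)\Big).$$
Since $\log2k\ge\log4$, this implies the upper bound.

For the lower bound, $\mathbb E|U_n|=p$ and
$$\mathbb E|U_n|^2=p+k(k-1)(1-2\delta)^n\le p+p^2.$$
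By Cauchy–Schwarz, $\mathbb P(U_n\ne\emptyset)\ge p/(1+p)$. Comparing the probabilities of $\{X\cap X_0\neq\emptyset\}$ under $\mu_n$ and $\pi$ finishes the proof. ∎

*Proof of Corollary 1.2.* Let $s=\log(k/\epsilon)$. The upper bound of Theorem 1.1 is at most $\epsilon$ once $t\ge s+4\log(2+s)+C$, for a large absolute constant $C$. In the continuous case, $d_{TV}(\mu_n,\pi)\le\epsilon$ forces $p\le\epsilon/(1-\epsilon)$, while $p\ge ke^{-n/(k-1)}$. ∎

**Remark 4.4.** On a finite domain, the proof uses only (3) and Lemma 3.1 for the conditional distributions $\pi^U$. Both hold for every homogeneous strongly Rayleigh distribution, a class that is closed under conditioning. For such a distribution on $r$-sets, Anari et al. (2016) prove the following. Any family of states containing $x$ has probability, given $x\in X$, at most the probability of its exchange neighbours given $x\notin X$. For the single state $S+x$, this says
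$$\pi^{\{x\}}(S)\le\sum_{y\ne x}\pi(S+y\mid x\notin X).$$
Averaging over the two conditionings gives $\pi^{\{x\}}(S)\le\sum_y\pi(S+y)=r\,\pi^\downarrow(S)$. The last inequality is trivial if $x\in X$ almost surely. So the upper bound of Theorem 1.1 holds for this whole class.

## 5. A Lower Bound for Conditional Samplers

The hard instances consist of $m=4k$ mutually orthogonal cells with unknown masses. An oracle call then reveals little more than one independent sample of a cell. The DPP, however, depends on the masses through a rational function, and few samples per cell cannot reproduce it accurately.

Fix an integer $\ell\ge2$, and set
$$\theta=\ell/500,\qquad\beta=50^{-\ell}/3,\qquad G=\{1+j/\ell:0\le j\le\ell\}.$$
For $x\in G^m$, let $\pi_x$ be the law on $k$-subsets $J\subset[m]$ with $\pi_x(J)\propto\prod_{i\in J}x_i$. This is the $k$-DPP of a diagonal matrix.

A *count sampler* is a randomized map from $(N_1,\dots,N_m)$ to $k$-subsets of $[m]$. Its *error* is the maximum over $x\in G^m$ of the total variation distance between $\pi_x$ and its output, when the $N_i\sim\mathrm{Poisson}(\theta x_i)$ are independent.

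### 5.1. From Oracles to Counts

**Lemma 5.1.** *Let $k\ge13000$. If an algorithm as in Theorem 1.3 has $q\le k\theta$, then there is a count sampler with error at most $\epsilon+\beta/2$.*

*Proof.* **The kernel.** Cut $[0,1]$ into $D$ equal intervals. Let $\varphi$ be the continuous function that has the same tent shape on each interval and vanishes at the endpoints. Let $K$ be a multiple of $\ell$. Give colour $i$ to $Kx_i$ of the intervals, for each $i\in[m]$, choosing the colouring uniformly at random. Leave the other intervals blank. Set $L(y,z)=\varphi(y)\varphi(z)$ if $y$ and $z$ have the same colour, and $L(y,z)=0$ otherwise.

This kernel is continuous and PSD, and it has rank $m$. The colours of a sample from its $k$-DPP have law $\pi_x$. A valid oracle call on $S$ picks a colour $i$ absent from $S$ with probability proportional to $x_i$. It then picks a uniform interval of that colour, and a point of that interval with density proportional to $\varphi^2$.

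**Removing kernel evaluations.** Call an interval *seen* once one of its points has appeared in an evaluation, a call, an answer or the output. At most $W$ intervals are ever seen, where $W$ does not depend on $K$ or $D$.

Consider a simulator that is told only the colours chosen by the oracle. It declares blank every unseen interval named by the algorithm, and it places each oracle answer in a uniformly random unseen interval. In the real run, the colouring of the unseen intervals is uniform given the history. So the two runs can be coupled to agree unless the algorithm names an unseen coloured interval or the oracle returns a seen one. This has probability at most
$$\frac{2mKW}{D-W}+\frac{qW}{K}.$$
Taking first $K$ and then $D$ large makes it less than $\beta/4$.

The simulator reports the colours of the output points, or a fixed $k$-set if they are not $k$ distinct colours. Its report is within $\epsilon+\beta/4$ of $\pi_x$.

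**Removing the oracle.** Given the counts, place $N_i$ arrivals of colour $i$ uniformly in $[0,\theta]$. This produces independent Poisson processes with rates $x_i$. Answer each call with the next arrival whose colour is absent from $S$, which has the correct law.

The admissible colours always have total rate at least $2k$. So the number of calls that can be answered stochastically dominates $\mathrm{Poisson}(2k\theta)$. By a Chernoff bound, the arrivals run out with probability at most $e^{-k\theta/4}=e^{-k\ell/2000}$. For $k\ge13000$, this is at most $\beta/4$. ∎

### 5.2. Analyzing Count Samplers

**Lemma 5.2.** *Every count sampler has error at least*
$$\max\{1.5\,\beta,\ \ 0.88-10/(k\beta^2)\}.$$

*Proof.* Draw $j_1,\dots,j_m$ independently from $\mathrm{Binomial}(\ell,1/2)$, and set $x_i=1+j_i/\ell$ and $s_i=(-1)^{j_i}$. The error is at least the total variation distance between the two laws of the statistic
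$$Y=\sum_{i\in J}s_i,$$
obtained when $J\sim\pi_x$ and when $J$ is the output of the sampler. For smooth $g$, the integral formula for an $\ell$-th finite difference gives
$$\mathbb E[s_i\,g(x_i)]=(-1/2)^\ell\int_{[0,1/\ell]^\ell}g^{(\ell)}(1+z_1+\dots+z_\ell)\,dz. \tag{6}$$

**The target distribution.** Under $\pi_x$, cell $i$ is chosen with probability
$$p_i=\frac{x_i}{x_i+a_i},\qquad a_i=\frac{e_k(x_{-i})}{e_{k-1}(x_{-i})}.$$
Each $(k-1)$-set avoiding $i$ can be extended by $3k$ cells other than $i$, all of mass in $[1,2]$. Each $k$-set arises $k$ times in this way. Hence $a_i\in[3,6]$.

Condition on $x_{-i}$ and apply (6) to $g(y)=y/(y+a_i)$. We have $(-1)^\ell g^{(\ell)}(y)=-a_i\,\ell!/(y+a_i)^{\ell+1}$ and $\ell!\ge(\ell/e)^\ell$. Therefore
$$\mathbb E[s_ip_i]\le-\tfrac38(16e)^{-\ell}\le-\beta,\qquad\text{so}\qquad\mathbb EY\le-4k\beta .$$

Next we bound the variance. Since $Y=2|\{i\in J:s_i=1\}|-k$, negative correlation gives $\operatorname{Var}(Y\mid x)\le m$. By negative correlation again, changing $x_i$ moves all the other inclusion probabilities in the same direction. Their total change is at most $1$, because $\sum_ip_i=k$. Thus changing $j_i$ changes $\mathbb E[Y\mid x]=\sum_is_ip_i$ by at most $3$. The Efron–Stein inequality yields $\operatorname{Var}Y\le m+9m/2\le36k$. By Chebyshev's inequality,
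$$\mathbb P(Y\le-2k\beta)\ge1-9/(k\beta^2).$$

**The sampler.** As a function of $y$, the probability vector of $\mathrm{Poisson}(\theta y)$ has $\ell$-th derivative of $\ell_1$-norm at most $(2\theta)^\ell$. So (6) gives
$$\mathbb E\big|\mathbb E[s_i\mid N_i]\big|\le(\theta/\ell)^\ell=500^{-\ell}\le0.03\,\beta .$$
Given the counts and the output $J$, the signs $s_i$ are independent with means $\mathbb E[s_i\mid N_i]$. Hence $Y$ has conditional variance at most $k$, and its conditional mean $\bar Y$ satisfies $\mathbb E|\bar Y|\le0.12\,k\beta$. It follows that $|\mathbb EY|\le0.12\,k\beta$ and
$$\mathbb P(Y\le-2k\beta)\le\mathbb P(|\bar Y|\ge k\beta)+\mathbb P(|Y-\bar Y|\ge k\beta)\le0.12+1/(k\beta^2).$$

The two means of $Y$ differ by at least $3.88\,k\beta$, and $|Y|\le k$. This gives the first bound. Comparing the two probabilities of $\{Y\le-2k\beta\}$ gives the second. ∎

*Proof of Theorem 1.3.* Take $\ell=\lfloor500q/k\rfloor+2$, so that $q\le k\theta$. Combine Lemmas 5.1 and 5.2.

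The first bound gives $\epsilon\ge\beta$, that is, $1/\epsilon\le3\cdot50^\ell$. Since $\epsilon+\beta/2\le0.501$, the second gives $k\beta^2\le27$, that is, $k\le243\cdot2500^\ell$. Multiplying and taking logarithms,
$$\log(k/\epsilon)\le7+12\ell\le31+6000\,q/k .\qquad∎$$

## 6. Conclusion and Future Directions

For continuous $k$-DPPs with $k$ large, the Gibbs sampler started from a fixed state mixes, to first order, as soon as it has replaced its initial points. No black-box algorithm saves more than a constant factor in worst-case oracle calls.

Two gaps remain. We do not know whether the $k\log\log k$ term in Corollary 1.2 is needed for fixed $\epsilon$; the coupon collector suggests a window of order $k$. We also have not found the optimal constant for general algorithms. A random starting state is not subject to the coupon collector bound, so that constant may be smaller than $1$.
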